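# A Simpler Proof for Robust Set Reconciliation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In robust set reconciliation, Alice and Bob each hold $n$ points of the grid $[\Delta]^d$. Bob wants to bring his points close to Alice's in earth mover's distance. Chen, Konrad, Yi, Yu and Zhang showed that one message of $O(k\log(n\Delta^d)\log\Delta)$ bits, encoded and decoded in $O(dn\log\Delta)$ time, lets him come within a factor $O(d)$ of the best relocation of $k$ points. Their guarantee holds in any $\ell_p$ norm, with probability at least $3/4$. We give a short, self-contained proof of this theorem, using a simplified form of their algorithm. At one scale fixed by the input, a good solution exists and all solutions are close to each other, so it does not matter which one Bob finds. The random hypergraph theory behind the original algorithm is replaced by a geometric series. Like the original, the proof assumes shared random hash functions. A separate section removes this assumption, given one prime fixed in advance.

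## 1. INTRODUCTION

Two replicas of a data set can be synchronized with communication proportional to the number of items on which they disagree. For numerical data this may save nothing, since a little noise makes every item disagree. Chen, Konrad, Yi, Yu and Zhang [3] introduced *robust set reconciliation* for this situation. The aim is to correct the few large differences while tolerating the many small ones. This paper gives a simpler proof of their main result (Theorems 1 and 2 of [3]).

### 1.1 Motivation

The algorithm of [3] stores each level of a randomly shifted quadtree in an *invertible Bloom lookup table* (IBLT), and Bob uses the finest level he can decode. The analysis takes place at this random level. It has to compare that level with others, and then account both for the matched pairs that the quadtree separates and for those that Bob's own moves break. Decoding relies on the threshold for 2-cores in random hypergraphs [9].

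Much less is needed. Bob's output has two evident properties: it differs from his input in few points, and after rounding it equals Alice's input. We show that these two properties, at one scale fixed by the input, already give the guarantee.

### 1.2 Problem Definition

Write $[N]=\{0,\dots,N-1\}$. Alice and Bob hold multisets $S_A$ and $S_B$ of $n$ points in $[\Delta]^d$. As in [3], we take $\Delta=2^L\ge2$ and $0<k<n$. Unions, differences and images of multisets respect multiplicities.

**Definition 1 (EMD)** *For $1\le p\le\infty$, $\mathrm{EMD}^p(X,Y)$ is the least total $\ell_p$ length of a perfect matching between $X$ and $Y$. The benchmark $\mathrm{EMD}^p_k(S_A,S_B)$ is the least value of $\mathrm{EMD}^p(S_A,Z)$ over all $Z$ obtained by replacing at most $k$ points of $S_B$.*

Equivalently, $\mathrm{EMD}^p_k$ is the least total length of a matching with $n-k$ pairs. Composing matchings shows that $\mathrm{EMD}^p$ obeys the triangle inequality.

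**Definition 2 (Robust set reconciliation)** *Alice sends one message. Bob then replaces some of his points, obtaining $S'_B$. He achieves ratio $C$ in $\ell_p$ if $\mathrm{EMD}^p(S_A,S'_B)\le C\cdot\mathrm{EMD}^p_k(S_A,S_B)$.*

As in the algorithm of [3], the new points may be any points of the grid. Time is measured on a RAM with words of $\Omega(\log(n\Delta))$ bits. Until Section 2.5, the parties share fully random hash functions that take $O(d)$ time to evaluate. The IBLT bound used in [3] also assumes full randomness [9].

### 1.3 Our Contributions

1. In this model we prove the theorem of [3] with the same message length, $O(k\log(n\Delta^d)\log\Delta)$ bits, and the same running time, $O(dn\log\Delta)$. We show that, with probability at least $3/4$,
$$\mathrm{EMD}^\infty(S_A,S'_B)\le 29\,\mathrm{EMD}^1_k(S_A,S_B).\tag{1}$$
This gives ratio $29d$ in all $\ell_p$ norms at once. The geometric argument consists of two lemmas of a few lines each, in which neither $d$ nor $p$ appears. It estimates nothing at the level where Bob stops, and it does not follow the pairs he breaks.

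2. The proof of (1) uses no outside result beyond textbook inequalities. The algorithm builds no quadtree, and its table uses two buckets per key. Decoding then succeeds because a sparse random graph is usually a forest.

3. As a supplement, we show that Alice can choose explicit hash functions and send them within the same bounds, given a prime that depends only on $n$, $k$ and $\Delta$.

We have not optimized the constants, and we do not revisit the lower bound of [3].

### 1.4 Related Work

The closest work is [3], whose proof is the simplest earlier one we know. From it we keep the plan of reconciling randomly shifted roundings at all scales, and the use of Markov's inequality on separated pairs. Our Lemma 2 grew out of its step of rematching points within cells. Shifted grids go back at least to Hochbaum and Maass [10], and random hierarchical partitions were applied to the EMD in [2, 11]. Mitzenmacher and Morgan [13] obtain ratio $O(\log n)$ in Hamming and Euclidean spaces. Their algorithm is slower, and its analysis tracks how errors spread through a table.

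Our table is the two-hash case of the structure of Eppstein and Goodrich [6] and Goodrich and Mitzenmacher [9]. Its sums, fingerprints and peeling are theirs. Acyclic random graphs are a familiar tool in perfect hashing [4]. Section 2.5 borrows the idea of one hash function per bucket from Fredman, Komlós and Szemerédi [8]. For limited randomness with much smaller failure probabilities, see [1] on graphs and [7, 12] on IBLTs.

## 2. THE ALGORITHM

### 2.1 A Two-Row Lookup Table

We begin with exact reconciliation. Alice and Bob hold multisets $X$ and $Y$ of $n$ keys from $[U]$. Given a capacity $t\ge1$ and an error bound $\varepsilon>0$, put $m=10t$ and $M=\lceil5m/\varepsilon\rceil$. Let $g,h:[U]\to[m]$ and $f:[U]\to[M]$ be independent random functions.

The *table* of an integer vector $z$, indexed by keys, has two rows of $m$ buckets. Each key $u$ adds the triple $z(u)\cdot(1,u,f(u))$ to bucket $g(u)$ of the first row and to bucket $h(u)$ of the second. Alice sends the table of her multiplicity vector. Bob subtracts his own, which leaves the table of the difference $z$ of the two vectors.

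Call $u$ *live* if $z(u)\ne0$. A bucket is *empty* if it receives no live key, and *pure* if it receives exactly one. Bob applies two tests to a bucket with content $(c,\sigma,\tau)$:

- It *tests empty* if $\tau=0$.
- It *tests pure*, with key $u=\sigma/c$, if $c\neq0$, $u\in[U]$ and $\tau=cf(u)$.

While some bucket tests pure, and for at most $2t$ steps, Bob takes such a bucket. He appends its key $u$ to a list $P$ if $c>0$, and to a list $Q$ if $c<0$. He then subtracts $\operatorname{sign}(c)$ from $z(u)$ by updating the two buckets of $u$. At the end he returns $(P,Q)$ if all buckets test empty, and otherwise gives up.

Bob keeps the buckets that test pure in a doubly linked list, always takes the first, and retests only the two he updates. He therefore makes at most $2m+4t+2m\le5m$ tests.

**Lemma 1** *Fix $X$ and $Y$.*

*(a) Bob returns a pair other than $(X-Y,\,Y-X)$ with probability at most $\varepsilon$.*

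*(b) If $|X-Y|\le t$, he gives up with probability at most $1/24+\varepsilon$.*

PROOF. Consider first the *ideal run*, in which Bob is told which buckets are pure or empty. Every step moves one entry of $z$ one unit toward zero, so any pair he returns is correct.

If $|X-Y|\le t$, then $\|z\|_1\le2t$. View each live key as an edge joining its two buckets. A cycle of length $2j$, for $j\ge1$, is a sequence of distinct live keys with
$$g(u_1)=g(u_2),\quad h(u_2)=h(u_3),\quad\dots,\quad h(u_{2j})=h(u_1).$$
These $2j$ equations are independent, so a cycle exists with probability at most $\sum_{j\ge1}(2t/m)^{2j}=1/24$. A forest with an edge has a leaf, which is a pure bucket. Hence, if there is no cycle, the ideal run reaches $z=0$.

It remains to show that the real run follows the ideal one except with probability $\varepsilon$. Fix $g$ and $h$. The steps of the ideal run do not depend on $f$. At any of its tests, let $v$ be the restriction of $z$ to the keys of the bucket. Empty and pure buckets always pass their respective tests. A false "empty" means $\langle v,f\rangle=0$ with $v\ne0$. A false "pure" means $\langle v-ce_u,f\rangle=0$ with $v\ne ce_u$, where $e_u$ is the unit vector at $u$, and $c$ and $u$ are determined by $v$. A fixed nonzero linear form in the values of $f$ vanishes with probability at most $1/M$. So some test errs with probability at most $5m/M\le\varepsilon$. □

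### 2.2 The Encoding Algorithm

Set $t=7k$, $\varepsilon=1/(24(L+2))$ and $U=(2\Delta)^d$. The *scales* are $w=1,2,4,\dots,\Delta$.

1. *Round.* Alice draws one integer $s$ uniformly from $[\Delta]$, independently of the hash functions. The *cell* of a point $x$ at scale $w$ is
$$r_w(x)=\lfloor (x+s\mathbf 1)/w\rfloor\in[2\Delta]^d,$$
where $\mathbf 1=(1,\dots,1)$ and the floor is taken coordinatewise. Concatenating the coordinates makes a cell a key in $[U]$.

2. *Send.* She sends $s$ and, for each scale $w$, the table of $r_w(S_A)$.

Unlike the shift in [3], this one does not wrap around. Two points in the same cell are therefore always within $\ell_\infty$ distance $w-1$. The cells are also nested, since $r_{2w}(x)=\lfloor r_w(x)/2\rfloor$.

### 2.3 The Decoding Algorithm

At each scale $w$, Bob runs the procedure of Section 2.1 with $X=r_w(S_A)$ and $Y=r_w(S_B)$. He takes the smallest scale that returns a pair $(P,Q)$.

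1. *Delete.* For each entry $u$ of $Q$, he deletes any one of his points in cell $u$.

2. *Insert.* For each entry $u$ of $P$, he inserts the lowest grid point of cell $u$, namely $\max(wu-s\mathbf 1,0)$ taken coordinatewise.

If the pair is correct, then $|P|=|Q|$, both steps are possible, and the result satisfies $r_w(S'_B)=r_w(S_A)$. If no pair is returned, or $|P|\ne|Q|$, or a step is impossible, Bob keeps $S_B$. Since $|P|+|Q|\le2t$, he never replaces more than $t$ points.

There are $L+1$ tables of $O(k)$ buckets. A bucket takes $O(\log(nUM))=O(\log(n\Delta^d))$ bits, which is $O(d)$ words. Each scale needs $O(n)$ roundings, updates and tests. Each takes $O(d)$ time, because long integers are only added, compared, or multiplied or divided by a count of size $O(n)$. To perform the deletions, Bob stores $Q$ in a binary trie and looks up the cell of each of his points, in $O(d\log\Delta)$ time per key. This proves the following.

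**Theorem 1** *With shared random hash functions, the message has $O(k\log(n\Delta^d)\log\Delta)$ bits, and encoding and decoding each take $O(dn\log\Delta)$ time.*

### 2.4 Analysis

The argument resembles unique decoding of an error-correcting code. We name the constraints that Bob's output satisfies, show that they nearly determine it, and exhibit one good solution.

**Definition 3 (Repair)** *A $w$-repair is a multiset $Z$, obtained by replacing at most $t$ points of $S_B$, with $r_w(Z)=r_w(S_A)$.*

Because cells are nested, a repair at one scale is a repair at every larger scale.

**Lemma 2** *Any two $w$-repairs $Z$ and $Z'$ satisfy $\mathrm{EMD}^\infty(Z,Z')\le2t(w-1)$.*

PROOF. At least $n-2t$ points of $S_B$ survive in both. Match these to themselves. Since $r_w(Z)=r_w(Z')$, the remaining points can be matched within cells. This takes at most $2t$ pairs, each of length at most $w-1$. □

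Let $E=\mathrm{EMD}^1_k(S_A,S_B)$. Number Alice's points $x_1,\dots,x_n$ and Bob's points $y_1,\dots,y_n$ so that $\sum_{i>k}\|x_i-y_i\|_1=E$.

**Lemma 3** *Fix a scale $w\ge E/k$. With probability at least $5/6$ over $s$, there is a $w$-repair $Z$ with $\mathrm{EMD}^\infty(S_A,Z)\le E$.*

PROOF. Join $x_i$ to $y_i$ for all $i>k$ by grid paths with $E$ unit steps in total. A step between coordinate values $a-1$ and $a$ changes the cell exactly when $w$ divides $a+s$, which has probability $1/w$. So the number of $i>k$ with $r_w(x_i)\ne r_w(y_i)$ has mean at most $E/w\le k$. By Markov's inequality it is at most $6k$ with probability at least $5/6$. To obtain $Z$, replace $y_i$ by $x_i$ for these $i$ and for all $i\le k$. □

We now prove (1). If $E>k\Delta$, it holds whatever Bob does. At most $k+t=8k$ indices have $i\le k$ or $y_i$ replaced, so $\mathrm{EMD}^\infty(S_A,S'_B)\le E+8k\Delta\le9E$.

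Otherwise, let $w$ be the smallest scale with $w\ge E/k$. Either $w=1$ or $w/2<E/k$, so $w-1\le2E/k$. We exclude three events, applying Lemma 1 with $s$ fixed.

- The repair $Z$ of Lemma 3 does not exist. This has probability at most $1/6$.
- It exists, but Bob gives up at scale $w$. Its existence implies $|r_w(S_A)-r_w(S_B)|\le t$, so this has probability at most $1/24+\varepsilon$.
- Some scale returns a wrong pair. This has probability at most $(L+1)\varepsilon$.

These bounds sum to $1/4$. Outside the three events, Bob uses a correct pair at some scale no larger than $w$, so $S'_B$ is a $w$-repair. By Lemma 2,
$$\mathrm{EMD}^\infty(S_A,S'_B)\le\mathrm{EMD}^\infty(S_A,Z)+\mathrm{EMD}^\infty(Z,S'_B)\le E+14k\cdot\frac{2E}{k}=29E.$$

This is (1). Finally, the inequalities $\|x\|_p\le d^{1/p}\|x\|_\infty$ and $\|x\|_1\le d^{1-1/p}\|x\|_p$ give $\mathrm{EMD}^p\le d^{1/p}\,\mathrm{EMD}^\infty$ and $\mathrm{EMD}^1_k\le d^{1-1/p}\,\mathrm{EMD}^p_k$. We have proved the main theorem.

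**Theorem 2** *Let $S_A$ and $S_B$ be multisets of $n$ points in $[\Delta]^d$, and let $0<k<n$. With shared random hash functions, Bob's output satisfies, with probability at least $3/4$,*
$$\mathrm{EMD}^p(S_A,S'_B)\le29d\cdot\mathrm{EMD}^p_k(S_A,S_B)\qquad\text{for all }1\le p\le\infty.$$

**Remarks.** When $E=0$, the theorem gives exact reconciliation. Any constant success probability below 1 can be reached by changing constants. For an integer $\lambda\ge2$, take $t=(\lambda+1)k$, $m=2\lambda t$ and $\varepsilon=1/(\lambda(L+2))$. The same proof gives ratio $(4\lambda+5)d$, with failure probability at most $2/\lambda+1/(\lambda^2-1)\le3/\lambda$.

### 2.5 When No Randomness Is Shared

Theorems 1 and 2 do not depend on this section. Here we replace $g$, $h$ and $f$ by independently chosen functions that Alice can include in her message.

We use the following result of Dietzfelbinger [5]. Split a key into $b$-bit pieces $u^{(1)},u^{(2)},\dots$, and draw $a_0,a_1,\dots$ independently and uniformly from $[2^{b+r}]$. Then the top $r$ bits of $(a_0+\sum_i a_iu^{(i)})\bmod2^{b+r}$ are uniform and pairwise independent across keys. For $b=\lceil\log_2(n\Delta)\rceil$ and $r=O(b)$, such a function has an $O(\log(n\Delta^d))$-bit description and takes $O(d)$ time to evaluate.

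**Buckets.** Let $m$ be the least power of two that is at least $14t$, and again put $M=\lceil5m/\varepsilon\rceil$. Draw $g,h_0,\dots,h_{m-1}:[U]\to[m]$ independently from this family, and set $h(u)=h_{g(u)}(u)$.

We redo the cycle count of Lemma 1. Let $N$ be the number of ordered pairs of distinct live keys that collide under $g$. Its mean is at most $(2t)^2/m$. A cycle of length $2j$ uses $j$ such pairs, in $j$ different buckets of the first row. Given $g$, its $2j$ values of $h$ are therefore independent and uniform. So, given $g$, a cycle exists with probability at most
$$\min\Big\{1,\ \sum_{j\ge1}(N/m)^j\Big\}\le 2N/m.$$
Averaging over $g$ gives at most $2(2t/m)^2\le2/49<1/24$.

**Fingerprints.** Lemma 1 needs only that $\Pr[\langle v,f\rangle=0]\le1/M$ for each fixed nonzero integer vector $v$ with $\|v\|_1\le4n$. Let $R$ be the least power of four that is at least $8nM$, and fix a prime $q$ between $2RM$ and $4RM$. Draw $\kappa:[U]\to[R]$ from the family and $\rho$ uniformly from $[q]$. We use the standard polynomial fingerprint $f(u)=\rho^{\kappa(u)}\bmod q$.

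A fixed key in the support of $v$ collides under $\kappa$ with another key of the support with probability at most $4n/R\le1/(2M)$. If it does not, then $\sum_u v(u)T^{\kappa(u)}$ is a nonzero polynomial in $T$ modulo $q$, of degree less than $R$. In that case $\rho$ is a root with probability at most $R/q\le1/(2M)$.

Since $q=O(n^3\log^2\Delta)$, a bucket still takes $O(\log(n\Delta^d))$ bits. Each party tabulates $\rho^i$ and $\rho^{i\sqrt R}$ modulo $q$ for $i<\sqrt R=O(n\sqrt{\log\Delta})$, after which $f$ takes $O(d)$ time to evaluate. Sending $\rho$ and the $m+2$ functions adds $O(k\log(n\Delta^d))$ bits.

**Corollary 1** *Suppose the prime $q$, which depends only on $n$, $k$ and $\Delta$, is fixed in advance. Then the bounds of Theorems 1 and 2 hold with no shared randomness.*
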